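\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\MSD}{\operatorname{MSD}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A Quadratic Communication Barrier for Diffusion Compressive Sensing with Noisy Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In diffusion reconstruction for compressive sensing, the rows of the measurement matrix are stored at different nodes, which exchange vectors instead of pooling their data. In this paper we determine how accurate any such scheme can be with subquadratic communication. The signal has $N$ i.i.d.\ bounded entries, there are $M\sim\alpha N$ Gaussian measurements with Gaussian noise of fixed positive variance, and each node holds a sufficiently small fraction of the rows. For all but countably many $\alpha$, we prove that improving on the limiting error of Bayes approximate message passing (AMP) by a fixed amount requires $\Omega(N^2)$ transmitted bits. The number of rounds and the local computation are unrestricted. AMP itself comes arbitrarily close to this error with $O(N\log N)$ bits per node. The same quadratic bound holds for passes times memory when the rows are read cyclically, as in diffusion $l_0$-LMS with finite word length. For a sparse signal law, a range of $\alpha$ and small noise, we show that $o(N^2)$ bits leave a normalized error above $0.77$, whereas $O(N^2)$ bits make it small.
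\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a structured signal $x\in\mathbb R^N$ from $M$ linear measurements $y=\Theta x+v$. When $M$ is proportional to $N$, the matrix $\Theta$ has order $N^2$ entries, and keeping it in one place becomes expensive.

He, Wang, Wang and Chen \cite{He} proposed to divide the rows of $\Theta$ among the nodes of a network. Their diffusion $l_0$-LMS (D$l_0$-LMS) algorithm and its mini-batch version extend the $l_0$-LMS algorithm of \cite{Jin}, and send a few vectors of length $N$ over each link per iteration. They analyze the admissible step sizes, and argue that diffusion lets every node draw on the information in the whole matrix. This raises the question of how far the framework can be improved. With the best possible update rule, can a network match a central decoder while sending much less than the matrix?

For Gaussian $\Theta$ and an i.i.d.\ signal there are two natural benchmarks. One is the minimum mean square error, whose limit is known \cite{RP,BKMMZ}. The other is the error of Bayes approximate message passing (AMP) \cite{DMM,BM}, which can be run over a network \cite{HNRE}. The two can be far apart, in the so-called hard phase \cite{KMSSZ}. Celentano, Montanari and Wu \cite{CMW} proved that AMP is optimal among first order methods with Lipschitz updates and a number of iterations that stays fixed as $N\to\infty$; see also \cite{MW}. These are the closest earlier results. They do not cover growing numbers of iterations, or nodes that compute arbitrary functions of their rows.

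In this paper we show that the AMP error is the exact limit of subquadratic communication. We assume a bounded i.i.d.\ signal, Gaussian measurements, a fixed positive noise level, and a small fraction of the rows at each node. Outside a countable set of sampling ratios, every interactive protocol that beats the AMP error by a fixed amount sends $\Omega(N^2)$ bits. Hence, at finite word length, no change of step sizes, combination weights, mini-batches or zero attractor can cross this error cheaply. The result uses no computational hardness assumption.

Our bound is also related to work on estimation with limited communication or memory. The bounds for sparse regression in \cite{SD,BGMNW} are at most of order $N$ bits per node, which a single diffusion iteration already uses. Quadratic bounds are known for nearly square linear systems \cite{DKS}, for one-pass regression of a dense vector to high precision \cite{SSV,OAI}, and for one-pass learning under other distributions \cite{BBS}. Multi-pass bounds are known for tensor PCA and for detecting planted structures \cite{DH,GHPS}. To our knowledge, none of these works gives an exact limiting error for CS or shows that its whole hard phase needs quadratic communication.

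The proof borrows several ideas. Expressing the Fisher information of a transcript through conditional means of local scores is due to Barnes, Han and \"Ozg\"ur \cite{BHO}. Stopping a computation once it has made too much progress appears in Raz \cite{Raz}. Weak side information is a standard way to reduce posterior covariance \cite{EM}. Subag \cite{Subag} used the fact that a free energy carried by nearly orthogonal configurations is insensitive to the disorder, which motivates Appendix~B.

The rest of the paper is arranged as follows. Section II sets up the model and Section III states the results. Section IV proves the lower bound from two propositions, whose proofs are in the appendices. Section V gives an example, and Section VI concludes.

\section{Communication Model for Diffusion Reconstruction}

We observe $y=\Theta x+v\in\mathbb R^M$ under the following assumptions.

\noindent\textbf{A1}. The entries of $x$ are i.i.d.\ with a fixed law $\pi$ on $[-R,R]$, of mean $0$ and variance $1$.

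\noindent\textbf{A2}. The entries of $\Theta$ are i.i.d.\ $\mathcal N(0,1/N)$, and those of $v$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed. The three arrays $x,\Theta,v$ are independent.

\noindent\textbf{A3}. $M/N\to\alpha\in(0,\infty)$ as $N\to\infty$.

The scaling of \cite{He} is obtained by dividing $x$ by $\sqrt N$ and $y$ by $\sqrt M$. The mean square deviation of an estimate is $\MSD(\hat x)=\|\hat x-x\|^2/N$, so the zero estimate has MSD near $1$.

The rows are divided among $P$ nodes by a fixed partition. Node $k$ holds $L_k$ rows, and its data are $Z_k=(\Theta_k,y_k)$. We write $Z=(Z_1,\dots,Z_P)$.

A \emph{protocol with $B$ bits} has $B$ steps. At each step the previous bits select a node, which announces one bit to all nodes. This bit is any measurable function of the node's data and the previous bits. At the end, a designated node computes $\hat x$ from its data and the transcript. Public and private randomness are allowed. An algorithm that sends at most $B$ bits in total over any network is such a protocol.

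For $X\sim\pi$ and an independent $g\sim\mathcal N(0,1)$, let
\[
\mmse(\gamma)=\E\big(X-\E[X\mid\sqrt\gamma X+g]\big)^2 .
\]
This function is positive, continuous and nonincreasing. Define
\begin{equation}\label{Dstar}
\gamma_*=\inf\{\gamma>0:\ \gamma(\sigma^2+\mmse(\gamma))>\alpha\},\qquad D_*=\mmse(\gamma_*).
\end{equation}
Define $\gamma_{\rm AMP}$ and $D_{\rm AMP}$ in the same way with ``$\ge\alpha$'' in place of ``$>\alpha$''. As functions of $\alpha$, $\gamma_{\rm AMP}$ and $\gamma_*$ are the left- and right-continuous versions of one monotone function. Therefore $D_*=D_{\rm AMP}$ for all but countably many $\alpha$.

Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We use the standard bound \cite{Ver} for an $a\times b$ matrix $G$ with i.i.d.\ $\mathcal N(0,1/N)$ entries, where $a\le b$:
\begin{equation}\label{sv}
\sqrt{b/N}-\sqrt{a/N}-t\le s_{\min}(G),\qquad \|G\|\le\sqrt{b/N}+\sqrt{a/N}+t .
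\end{equation}
Each inequality fails with probability at most $e^{-Nt^2/2}$.

\section{Limits of Reconstruction Accuracy}

\subsection{Lower bound for arbitrary protocols}

\begin{theorem}\label{main}
Assume A1--A3. For every $\varepsilon>0$ there is $c=c(\pi,\alpha,\sigma,\varepsilon)>0$ such that the following holds for all large $N$. If $\max_kL_k\le cM$, then every protocol with $B\le cN^2$ bits satisfies
\begin{equation}\label{goal}
\Prob\big(\MSD(\hat x)\le D_*-\varepsilon\big)\le\varepsilon .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section IV.
\end{IEEEproof}

\textbf{Remark 1}: A large fixed number of equally loaded nodes is enough. Some condition on $L_k$ is necessary, since a node with all the rows needs no communication. The proof uses compactness and does not give a numerical value of $c$.

\subsection{Consequences for diffusion algorithms}

\begin{corollary}\label{cor}
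Assume A1--A3 and fix $\varepsilon>0$. There is $c'>0$ such that, for large $N$, Eq.~\eqref{goal} holds for each of the following.
\begin{enumerate}
\item The estimate at any given node after at most $c'N/(\ell b)$ iterations of an algorithm that sends at most $3N$ words of $b$ bits per iteration over each of $\ell$ directed links, provided $\max_kL_k\le c'M$.
\item The output of an algorithm that makes $t$ passes over the rows in a fixed order and keeps $s$ bits between rows, provided $st\le c'N^2$.
\item The output of D$l_0$-LMS after at most $c'N/(Pb)$ passes, with any fixed number $P\ge1$ of equally loaded nodes and weights stored in $b$-bit words.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1 follows by counting bits. For part 2, cut the row order into $\lceil2/c\rceil$ nearly equal segments and regard each segment as a node. Each node runs the algorithm on its rows and announces the memory state. This uses $\lceil2/c\rceil st$ bits. For part 3, cut one period of the cyclic schedule into segments in the same way. The state between iterations consists of $P$ weight vectors, that is, $PNb$ bits.
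\end{IEEEproof}

Part 1 covers mini-batch D$l_0$-LMS with every batch size. Part 2 covers first order methods that store $O(N)$ words of $O(\log N)$ bits, because a product with $\Theta$ or $\Theta^T$ takes one pass. Such methods need $\Omega(N/\log N)$ iterations to reach $D_*-\varepsilon$, whatever they compute between products.

\subsection{Attainability}

The matching algorithm is known \cite{BM,HNRE}. Put $\gamma_0=0$ and $\gamma_{t+1}=\alpha/(\sigma^2+\mmse(\gamma_t))$, so that $\gamma_t\uparrow\gamma_{\rm AMP}$. Let $\eta_t(a)=\E[X\mid X+g/\sqrt{\gamma_t}=a]$. Starting from $w^0=0$ and $r^0=y$, Bayes AMP iterates
\[
h^t=w^{t-1}+\frac1\alpha\sum_k\Theta_k^Tr_k^{t-1},\qquad w^t=\eta_t(h^t),\qquad
r_k^t=y_k-\Theta_kw^t+\frac{r_k^{t-1}}{\alpha N}\sum_i\eta_t'(h_i^t).
\]
State evolution \cite{BM} gives $\MSD(w^t)\to\mmse(\gamma_t)$ in probability for each fixed $t$.

In each iteration node $k$ announces only $\Theta_k^Tr_k^{t-1}$. Since $\eta_t$ and $\eta_t'$ are Lipschitz, rounding to $O(\log N)$ bits per entry does not change the limit. Thus $O_\varepsilon(N\log N)$ bits per node achieve $D_{\rm AMP}+\varepsilon$. For $P=o(N/\log N)$ this is subquadratic, so the constant $D_*$ in Theorem~\ref{main} is the best possible whenever $D_*=D_{\rm AMP}$.

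\section{Lower Bound Analysis}

We follow the Fisher information that the transcript carries about each coordinate. If it is at most $\gamma$, the MSD is at least $D=\mmse(\gamma)$. If the MSD is at least $D$ and few bits have been sent, the Fisher information is at most $\alpha/(\sigma^2+D)$. Values of $\gamma$ in the set in Eq.~\eqref{Dstar} are therefore forbidden. One node can change the Fisher information only slightly, so the protocol cannot jump over them.

\subsection{Fisher information and the stopped transcript}

If Theorem~\ref{main} fails for some $\varepsilon$, then Eq.~\eqref{goal} fails along a sequence of protocols with $N\to\infty$, $B=o(N^2)$ and $\max_kL_k=o(N)$. By fixing the random seeds we may take them to be deterministic. Merging nodes preserves a protocol, so we may also assume
\begin{equation}\label{scale}
P\to\infty,\qquad L_k\asymp N/P\ \text{ for all }k,\qquad P^5(B+N\log N)=o(N^2).
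\end{equation}
In particular $P^5=o(N)$.

Put $\gamma_\infty=\alpha/\sigma^2$, and note that $\gamma_*<\gamma_\infty$. By Eq.~\eqref{Dstar} we can fix $\gamma\in(0,\gamma_\infty)$ such that $D=\mmse(\gamma)$ satisfies
\begin{equation}\label{gap}
\gamma(\sigma^2+D)>\alpha,\qquad D>D_*-\varepsilon/2 .
\end{equation}

Define the truncated score of node $k$ by
\[
\xi_k=\sigma^{-2}\Theta_k^Tv_k\,\mathbf 1\{\|\Theta_k^Tv_k\|^2\le2\sigma^2L_k\},\qquad v_k=y_k-\Theta_kx .
\]
Then $\|\xi_k\|^2\le2L_k/\sigma^2$. The truncation acts with probability $e^{-\Omega(L_k)}$, so removing it changes the moments used below by $o(1)$.

The event that the transcript begins with a string $u$ has the form $\bigcap_k\{Z_k\in A_k(u)\}$. When node $k$ speaks, only $A_k$ changes. Let
\[
\bar\xi_k(x,u)=\E[\xi_k\mid x,\ Z_k\in A_k(u)],\qquad J_i(x,u)=\sum_k\bar\xi_{k,i}(x,u)^2 .
\]
Let $n=\lceil NP^{-1/4}\rceil$, and let $\Gamma(x,u)$ be the average of the $n$ largest $J_i(x,u)$. By symmetry of the noise, $\Gamma=0$ at the start. A bit from node $k$ changes only $\bar\xi_k$, so it increases $\Gamma$ by at most $2L_k/(\sigma^2n)=o(1)$.

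An observer who knows $x$ stops the protocol the first time that $\Gamma\ge\gamma$. Let $\mathcal S$ be the event that this happens. Let $U$ consist of $\mathbf 1_{\mathcal S}$ and the transcript up to the stop, or the full transcript if there is no stop. We use three properties of $U$.
\begin{itemize}
\item[(U1)] Each value of $U$ is an event $\{x\in A_0\}\cap\bigcap_k\{Z_k\in A_k\}$. Hence the $Z_k$ are independent given $(x,U)$, and $\E[\xi_k\mid x,U]=\bar\xi_k(x,U)$.
\item[(U2)] $H(U)=O(B+1)$ and $H(U\mid Z)\le\log(B+1)$.
\item[(U3)] Always $\Gamma(x,U)\le\gamma+o(1)$. Hence $J_i(x,U)\le\gamma+o(1)$ for all but $n=o(N)$ indices $i$.
\end{itemize}

Let $\mathcal I=\mathcal I(x,U)$ index the $n$ largest $J_i$, with ties broken by index. Let $\phi_k$ be $\bar\xi_k(x,U)$ with the entries outside $\mathcal I$ set to zero. Then
\begin{equation}\label{phi}
\|\phi_k\|^2\le2L_k/\sigma^2,\qquad \sum_k\|\phi_k\|^2=(\gamma+o(1))n\quad\text{on }\mathcal S .
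\end{equation}

\subsection{Small Fisher information forces a large MSD}

\begin{proposition}\label{col}
Let $k=k(N)$ be any node. Let $Y$ be side information that is independent of $Z$ given $(x,U)$ and satisfies $I(x;Y\mid U,Z)=o(N)$. Then, for every estimate $\hat x=\hat x(U,Z_k,Y)$ and every $\varepsilon'>0$,
\[
\Prob\big(\MSD(\hat x)\le D-\varepsilon'\big)\to0 .
\]
\end{proposition}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{A large MSD hides the noise}

The next proposition is where $B=o(N^2)$ is needed. Write $\E^*$ for expectation given $\mathcal S$.

\begin{proposition}\label{row}
Suppose that $\Prob(\mathcal S)$ is bounded away from zero. There are random vectors $e_k\in\mathbb R^{L_k}$ such that, uniformly in $k$,
\begin{align}
\big|\E^*\langle\Theta_k\phi_k,\,v_k-e_k\rangle\big|&=O(NP^{-3/2}),\label{row1}\\
\E^*\|e_k\|^2&\le L_k\Big(\frac{\sigma^4}{\sigma^2+D}+o(1)\Big).\label{row2}
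\end{align}
\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{main}}

We first show that $\Prob(\mathcal S)\to0$. Otherwise pass to a subsequence on which it is bounded away from zero.

For a fixed set $S$ of $n$ columns, put
\[
\Delta_k(S)=\big(\|\Theta_{k,S}\|-\sqrt{n/N}-\sqrt{L_k/N}\big)_+ .
\]
These variables are independent over $k$, and $\E e^{N\Delta_k(S)^2/4}\le2$ by Eq.~\eqref{sv}. Jensen's inequality gives
\[
\E\max_S\sum_k\Delta_k(S)^2\le\frac4N\log(2^N2^P)=O(1).
\]
All the $\phi_k$ are supported on the same set $\mathcal I$. By Eq.~\eqref{phi} and Minkowski's inequality,
\begin{align}
\Big(\E^*\sum_k\|\Theta_k\phi_k\|^2\Big)^{1/2}
&\le\big(\sqrt{n/N}+O(P^{-1/2})\big)\sqrt{(\gamma+o(1))n}+O\big(\sqrt{N/P}\big)\nonumber\\
&=(1+o(1))\,n\sqrt{\gamma/N}.\label{norm}
\end{align}

By (U1), $\E^*\|\phi_k\|^2=\E^*\langle\phi_k,\xi_k\rangle$. We sum over $k$ and use Proposition~\ref{row}, Eq.~\eqref{norm} and the Cauchy--Schwarz inequality:
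\begin{align*}
(\gamma+o(1))n&=\sigma^{-2}\sum_k\E^*\langle\Theta_k\phi_k,e_k\rangle+O(NP^{-1/2})\\
&\le(1+o(1))\,n\sqrt{\frac{\gamma\alpha}{\sigma^2+D}}+o(n).
\end{align*}
This gives $\gamma(\sigma^2+D)\le\alpha$, contrary to Eq.~\eqref{gap}.

Thus $U$ contains the full transcript with probability tending to one. Apply Proposition~\ref{col}, without side information, to the estimate that equals the output of the protocol outside $\mathcal S$ and zero on $\mathcal S$. Since $D_*-\varepsilon<D-\varepsilon/2$, the probability in Eq.~\eqref{goal} tends to zero. This contradicts the choice of the sequence and proves the theorem. \hfill\IEEEQED

\section{Example}

The simulations in \cite{He} use signals in which one entry in $40$ is nonzero, with a random sign and a magnitude uniform on $[0.2,1]$. The normalized i.i.d.\ version of this law is
\begin{equation}\label{law}
X=R\beta A,\qquad \Prob(\beta=1)=\Prob(\beta=-1)=\tfrac1{80},\quad \Prob(\beta=0)=\tfrac{39}{40},\quad R^2=\tfrac{3000}{31},
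\end{equation}
where $A$ is uniform on $[0.2,1]$ and independent of $\beta$.

\begin{proposition}\label{ex}
Assume A1--A3 with the law in Eq.~\eqref{law}, and let $0.025<\alpha\le0.032$.
\begin{enumerate}
\item For every $\sigma>0$ we have $D_*>0.77$.
\item For every $\varepsilon>0$ and every sufficiently small fixed $\sigma>0$, a protocol with $O(N^2)$ bits has $\MSD\le\varepsilon$ with probability tending to one.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

In \cite{He}, a reconstruction counts as successful when its MSD is below $10^{-2}$. In the range above, with small noise and sufficiently many equally loaded nodes, the communication needed for success is therefore exactly of order $N^2$. The endpoint $0.032$ was chosen so that it can be checked by hand and is not optimized. Eq.~\eqref{Dstar} gives the bound for every $\alpha$.

\section{Conclusion}

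In this paper we studied the accuracy of CS reconstruction when each node stores a small share of the rows. For bounded i.i.d.\ signals, proportionally many Gaussian measurements and fixed positive noise, the best MSD with subquadratic communication is that of Bayes AMP, for all but countably many sampling ratios. Where a central decoder does better, a network can match it only by sending a number of bits comparable to the number of entries of the matrix. The noiseless case and structured measurement matrices are not covered.

\appendices

\section{Proof of Proposition \ref{col}}

We reduce the proposition to a scalar statement. Put $d=\gamma_\infty-\gamma>0$.

\begin{lemma}\label{scalar}
Let $(X,T,\hat X)$ be real random variables with the following properties.
\begin{enumerate}
\item[(a)] $X\sim\pi$, and $T\sim\mathcal N(\gamma_\infty X,\gamma_\infty)$ given $X$.
\item[(b)] $X$ and $\hat X$ are independent given $T$.
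\item[(c)] $T=T'+\sqrt d\,g$, where $g\sim\mathcal N(0,1)$ is independent of $(X,\hat X,T')$.
\end{enumerate}
Then $\E(X-\hat X)^2\ge\mmse(\gamma)$.
\end{lemma}
\begin{IEEEproof}
Put $\bar T=T'-dX$. For bounded $f$, let $F(t)=\E[f(\hat X)\mid T=t]$ and define the entire function
\[
\Lambda_f(\zeta)=e^{-d\zeta^2/2}\int e^{\zeta t}F(t)\,\mathcal N(0,\gamma_\infty)(\mathrm dt).
\]
Compute $\E[f(\hat X)e^{\mathrm i\theta T}\mid X=a]$ once from (a) and (b), and once from (c). Comparing the results gives, for $\pi$-almost every $a$,
\[
\E[f(\hat X)e^{\mathrm i\theta\bar T}\mid X=a]=e^{-\gamma a^2/2}\Lambda_f(a+\mathrm i\theta).
\]
Taking $f=1$ shows that $\bar T\sim\mathcal N(\gamma a,\gamma)$ given $X=a$.

Let $F_a(t)=\E[f(\hat X)\mid X=a,\bar T=t]$. The last display says that the Laplace transform of $F_a(t)\mathcal N(0,\gamma)(\mathrm dt)$ agrees with $\Lambda_f$ on the line $a+\mathrm i\mathbb R$. Both are entire, so they agree everywhere, and $F_a$ does not depend on $a$. Thus $X$ and $\hat X$ are independent given $\bar T$. Since $\bar T$ is a Gaussian observation of $X$ with signal-to-noise ratio $\gamma$, the bound follows.
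\end{IEEEproof}

Clipping does not increase the MSD, so assume $\hat x\in[-R,R]^N$. Suppose that $\mathcal E=\{\MSD(\hat x)\le D-\varepsilon'\}$ has probability bounded away from zero along a subsequence. Put
\[
T_i=\gamma_\infty x_i+\sigma^{-2}(\Theta^Tv)_i .
\]
Choose $i$ uniformly and independently, and let $(X,T,\hat X)$ be a subsequential weak limit of $(x_i,T_i,\hat x_i)$ given $\mathcal E$. Then $\E(X-\hat X)^2\le D-\varepsilon'$. We obtain a contradiction by checking (a)--(c).

\emph{Property (a).} Given $v$, the entries of $\sigma^{-2}\Theta^Tv$ are i.i.d.\ centered Gaussians, independent of $x$, with variance $\|v\|^2/(N\sigma^4)\to\gamma_\infty$. The empirical law of $(x_i,T_i)$ therefore converges in probability to the law in (a). Conditioning on $\mathcal E$ does not affect this.

\emph{Property (b).} Let $V=(U,Y,\mathbf 1_{\mathcal E})$. By (U2) and the hypothesis on $Y$, we have $I(x;V\mid Z)=o(N)$. Define the probability measures $\pi_t(\mathrm da)\propto e^{ta-\gamma_\infty a^2/2}\pi(\mathrm da)$.

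Fix a large integer $r$ and split the coordinates into $r$ nearly equal blocks. For a block $S$, let $\Theta_S$ denote the corresponding columns of $\Theta$, and put
\[
K_S=\sigma^{-2}\Theta_S^T\Theta_S-\gamma_\infty I,\qquad
t_S=\sigma^{-2}\Theta_S^T(y-\Theta_{S^c}x_{S^c})=T_S+K_Sx_S .
\]
By Eq.~\eqref{sv}, $\E\|K_S\|\le Cr^{-1/2}$ for large $N$, with $C$ independent of $r$.

The law of $x_S$ given $(Z,x_{S^c})$ has density proportional to $\exp(-x_S^TK_Sx_S/2)$ with respect to $q_S=\bigotimes_{i\in S}\pi_{t_i}$. The logarithm of the normalized density is at most $R^2|S|\|K_S\|$. Hence
\[
\E\KL\big(\mathrm{Law}(x_S\mid Z,x_{S^c},V)\,\big\|\,q_S\big)\le I(x;V\mid Z)+CR^2|S|r^{-1/2}.
\]
Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Also, $t_S$, $\hat x$ and $\mathcal E$ are determined by $(Z,x_{S^c},V)$. Summing over blocks and applying Pinsker's inequality gives, for bounded Lipschitz $f_1,f_2$,
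\[
\frac1N\sum_i\E\Big[\mathbf 1_{\mathcal E}\big(f_1(x_i)-\pi_{t_i}(f_1)\big)f_2(t_i,\hat x_i)\Big]=O(r^{-1/4})+o(1).
\]
The map $t\mapsto\pi_t(f_1)$ is Lipschitz because $\pi$ has bounded support. Replacing $t_i$ by $T_i$ therefore costs $O(r^{-1/2})$. Let $N\to\infty$ and then $r\to\infty$. We find that the law of $X$ given $(T,\hat X)$ is $\pi_T$, which proves (b).

\emph{Property (c).} Let $\mathcal H=(x,U,Z_k,Y)$. It determines $\hat x$ and $\mathcal E$. By (U1), the scores $\xi_l$ with $l\ne k$ are independent given $\mathcal H$, with means $\bar\xi_l$.

Before truncation and without conditioning, the $\xi_{l,i}$ are independent over $l$, with second moments $L_l/(N\sigma^2)$ and fourth moments $O(P^{-2})$. Consequently, uniformly in $i$,
\begin{equation}\label{lind}
\E\Big|\sum_{l\ne k}\xi_{l,i}^2-\gamma_\infty\Big|\to0,\qquad \sum_l\E|\xi_{l,i}|^3\to0 .
\end{equation}
With probability tending to one, $T_i=\gamma_\infty x_i+\sum_l\xi_{l,i}$. Let $\mu_i$ and $s_i$ be the mean and variance of this sum given $\mathcal H$. Then
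\[
s_i\ge\E\Big[\sum_{l\ne k}\xi_{l,i}^2\,\Big|\,\mathcal H\Big]-J_i(x,U).
\]
By Eq.~\eqref{lind} and (U3), $s_i\ge d-o(1)$ with probability tending to one for the random index $i$.

By Lindeberg replacement, the conditional characteristic function of the sum at $\theta$ differs from that of $\mathcal N(\mu_i,s_i)$ by at most $C|\theta|^3\sum_l\E[|\xi_{l,i}|^3\mid\mathcal H]$. This tends to zero in mean. The pairs $(\mu_i,s_i)$ are tight, so we may include them in the weak limit. In that limit, $T\sim\mathcal N(\mu,s)$ given $(X,\hat X,\mu,s)$, and $s\ge d$. Splitting off variance $d$, on an enlarged probability space, gives (c). \hfill\IEEEQED

\section{Proof of Proposition \ref{row}}

Fix a node and drop its index from $\Theta_k,y_k,v_k,\phi_k,L_k$. We keep the notation $Z_k$. The node may depend on $N$, so all estimates are uniform in $k$. Put $\kappa=\sigma^{-2}$. Upper bounds on expectations of nonnegative variables pass from $\E$ to $\E^*$ at the cost of a constant factor.

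We use three standard facts.
\begin{itemize}
\item If $w$ is a bounded random vector and $Y_t=\sqrt t\,w+g$ with independent standard Gaussian $g$, then
\[
\frac{\mathrm d}{\mathrm dt}\E\operatorname{tr}\Cov(w\mid Y_t)=-\E\|\Cov(w\mid Y_t)\|_F^2 ;
\]
see \cite{EM}.
\item Talagrand's inequality \cite{Tal}: any law $\mu$ can be coupled to $\mathcal N(0,I/N)$ with mean squared distance at most $(2/N)\KL(\mu\,\|\,\mathcal N(0,I/N))$.
\item The entropy inequality $\E_\mu f\le\KL(\mu\|\nu)+\log\E_\nu e^f$.
\end{itemize}

\subsection{Reducing the posterior covariance}

Let $w=(x,\phi)\in\mathbb R^{2N}$, so that $\|w\|^2=O(N)$. Apply the first fact conditionally on $(U,Z_k)$ and integrate over $[0,1/P]$. There is a deterministic $t\le1/P$ such that, with $Y=Y_t$ and $\mathcal F=(U,Z_k,Y)$,
\begin{equation}\label{pin}
\E\|\Cov(w\mid\mathcal F)\|_F^2=O(NP).
\end{equation}
Moreover $I(x;Y\mid U,Z)\le t\,\E\|w\|^2/2=o(N)$, so Proposition~\ref{col} applies to $Y$. Define
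\[
m=\E[x\mid\mathcal F],\qquad e=\E[v\mid\mathcal F]=y-\Theta m .
\]
This $e$ is the vector $e_k$ of the proposition.

Round $m$ and $\E[\phi\mid\mathcal F]$ entrywise to multiples of $1/N$, obtaining $\hat m$ and $\hat\phi$. Round $h=\Theta^T(y-\Theta\hat m)$ in the same way, obtaining $\hat h$. The entries have polynomially bounded second moments, so $W=(\hat m,\hat\phi,\hat h)$ has entropy $O(N\log N)$. Put
\[
\omega=(U,Y,W),\qquad z=x-\hat m,\qquad \psi=\phi-\hat\phi .
\]
Note that $\omega$ determines $\mathcal S$, and that $z$ and $\psi$ are functions of $(x,\omega)$. By Eq.~\eqref{pin}, the matrices $\Sigma_z=\E[zz^T\mid\mathcal F]$ and $\Sigma_\psi=\E[\psi\psi^T\mid\mathcal F]$ have expected squared Frobenius norms $O(NP)$.

\subsection{Coupling to a Gaussian matrix}

The matrix $\Theta$ is independent of $x$, and it is independent of $Y$ given $(x,U)$. Hence
\[
I(\Theta;\omega)\le H(U)+H(W)=O(B+N\log N).
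\]
Apply Talagrand's inequality given $\omega$. Using $(\Theta,\omega)$ and fresh randomness, we obtain a matrix $G$ with i.i.d.\ $\mathcal N(0,1/N)$ entries, independent of $\omega$, such that
\[
\E\|\Theta-G\|_F^2\le\frac2NI(\Theta;\omega)=o(NP^{-5}).
\]

Let $Q=\Theta^T\Theta-G^TG$. Since $\|Q\|_F\le(\|\Theta\|+\|G\|)\|\Theta-G\|_F$, Eq.~\eqref{sv} gives $\E\|Q\|_F^2=o(NP^{-5})$. Given $\mathcal F$, the matrix $Q$ is independent of $x$. Therefore
\begin{equation}\label{swap}
|\E^*z^TQz|=|\E^*\langle\Sigma_z,Q\rangle|=o(NP^{-2}),\qquad |\E^*\psi^TQ\psi|=o(NP^{-2}).
\end{equation}

\subsection{Proof of Eq.~\eqref{row1}}

Reveal $\omega$ in order: the bits and the stopping decisions, then $Y$, then $W$. Given the past, each item is either a function of $Z_k$ or is independent of $Z_k$ given $x$. By the chain rule, revealing an item of either kind cannot increase the conditional mutual information between $x$ and $Z_k$. Thus
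\[
I(x;G\mid\omega)\le I(x;Z_k\mid\omega)\le I(x;Z_k)\le\frac L2\log(1+\kappa).
\]

If $G$ were independent of $(x,\omega)$, then $N\|G\psi\|^2/\|\psi\|^2$ would be $\chi^2_L$ whenever $\psi\ne0$. We set this ratio to zero when $\psi=0$. The entropy inequality gives
\[
\E\frac{N\|G\psi\|^2}{4\|\psi\|^2}\le I(x;G\mid\omega)+\frac L2\log2=O(L).
\]
By Eq.~\eqref{phi}, $\|\psi\|^2=O(L)$ always. So $\E\|G\psi\|^2=O(NP^{-2})$, and Eq.~\eqref{swap} gives $\E^*\|\Theta\psi\|^2=O(NP^{-2})$.

Finally, $\Theta\hat\phi$ is determined by $\mathcal F$, and $\E[v-e\mid\mathcal F]=0$. Hence
\[
|\E^*\langle\Theta\phi,v-e\rangle|=|\E^*\langle\Theta\psi,v-e\rangle|
\le\big(\E^*\|\Theta\psi\|^2\,\E^*\|v\|^2\big)^{1/2}=O(NP^{-3/2}).
\]

\subsection{Proof of Eq.~\eqref{row2}}

\emph{Form of the posterior.} By (U1), the law of $x$ given $\mathcal F$ is proportional to $\exp(-\kappa\|y-\Theta x\|^2/2)$ times a finite measure that depends only on $(U,Y)$. That measure collects the prior, the indicator of $A_0$, the probabilities $\Prob(Z_l\in A_l\mid x)$ for $l\ne k$, and the likelihood of $Y$.

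Now $\|y-\Theta x\|^2=\|y-\Theta\hat m\|^2-2\langle h,z\rangle+\|\Theta z\|^2$, and $|\langle h-\hat h,z\rangle|=O(1)$ on $[-R,R]^N$. Absorbing $e^{\kappa\langle\hat h,z\rangle}$ into the measure, we obtain
\begin{equation}\label{gibbs}
\mathrm{Law}(x\mid\mathcal F)\le C\,p_\Theta,\qquad
p_\Theta(\mathrm dx)=\frac{e^{-\kappa\|\Theta z\|^2/2}\,\nu_\omega(\mathrm dx)}{\mathcal Z_\omega(\Theta)} .
\end{equation}
Here $\nu_\omega$ is a probability measure on $[-R,R]^N$ that depends only on $\omega$, and $\mathcal Z_\omega$ is the normalizing constant. Given $\omega$, this formula defines $p_\Theta$ for every $L\times N$ matrix.

\emph{Length of the residual.} Put $s=\|z\|^2/N$, which is bounded, and $\bar s=(1-\|\hat m\|^2/N)_+$, which is determined by $\omega$. We have
\[
|s-\bar s|\le\big|\|x\|^2/N-1\big|+2|\langle z,\hat m\rangle|/N .
\]
Since $\E[\langle z,\hat m\rangle^2\mid\mathcal F]\le\|\Sigma_z\|_F\|\hat m\|^2$ and $P^5=o(N)$,
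\begin{equation}\label{shell}
\E(s-\bar s)^2=O\big(\sqrt{P/N}\big)=o(P^{-2}).
\end{equation}
Proposition~\ref{col}, applied to the estimate $\hat m$, now shows that $\bar s\ge D-o(1)$ with probability tending to one.

\emph{A second copy of the matrix.} Fix a small $\lambda>0$ and put
\[
\tau=\frac{\lambda}{(1+\lambda)(1+\kappa\bar s)},\qquad \kappa'=\frac{\kappa}{1-\tau(1+\kappa s)} .
\]
For small $\lambda$ the last denominator is always at least $1/2$. Thus $\kappa'$ is a Lipschitz function of $s$, and it equals $\kappa(1+\lambda)$ at $s=\bar s$. It is chosen so that $\kappa'(1-\tau)=\kappa(1+\tau s\kappa')$.

Let $\tilde G=\sqrt{1-\tau}\,G+\sqrt\tau\,G_0$, where $G_0$ is a fresh copy of $G$. Using more fresh randomness, draw $\tilde\Theta$ from the conditional law of $\Theta$ given $(\omega,G)$, evaluated at $(\omega,\tilde G)$. This construction has three properties.
\begin{itemize}
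\item Given $\omega$, the pairs $(\tilde\Theta,\tilde G)$ and $(\Theta,G)$ have the same law.
\item Given $(\omega,\tilde\Theta,\tilde G)$, the matrix $G$ has mean $\sqrt{1-\tau}\,\tilde G$ and independent Gaussian entries of variance $\tau/N$.
\item Given $\mathcal F$, the triple $(G,\tilde G,\tilde\Theta)$ is independent of $x$.
\end{itemize}

For a fixed point $x\in[-R,R]^N$, with its corresponding $z,s,\kappa'$, define
\[
\rho(x)=(1+\tau s\kappa')^{L/2}\exp\Big(-\frac{\kappa'}2\|Gz\|^2+\frac\kappa2\|\tilde Gz\|^2\Big).
\]
By the second property and a Gaussian integral, $\rho$ at each fixed point has mean $1$ given $(\omega,\tilde\Theta,\tilde G)$. Now evaluate at the true signal. The third property and Eq.~\eqref{gibbs} give
\[
\E^*\Big[\frac{\mathrm dp_{\tilde\Theta}}{\mathrm dp_\Theta}(x)\,\rho(x)\Big]\le C\,\E^*\!\int\rho\,\mathrm dp_{\tilde\Theta}=C .
\]

Take logarithms and use Jensen's inequality. The terms $\log\mathcal Z_\omega(\Theta)$ and $\log\mathcal Z_\omega(\tilde\Theta)$ are integrable, and they cancel in expectation by the first property. With $\tilde Q=\tilde\Theta^T\tilde\Theta-\tilde G^T\tilde G$, what remains is
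\[
\E^*\Big[\kappa\,z^T(Q-\tilde Q)z-(\kappa'-\kappa)\|Gz\|^2+L\log(1+\tau s\kappa')\Big]\le2\log C .
\]
The proof of Eq.~\eqref{swap} applies also to $\tilde Q$, so the first term contributes $o(L)$. By Eq.~\eqref{shell} and $\|Gz\|^2=O(N\|G\|^2)$, replacing $s$ by $\bar s$ in the other two terms costs $o(N/P)=o(L)$. Therefore
\begin{align*}
\kappa\lambda\,\E^*\|Gz\|^2&\ge L\,\E^*\log\Big(1+\frac{\lambda\bar s}{\sigma^2+\bar s}\Big)-o(L)\\
&\ge L\log\Big(1+\frac{\lambda D}{\sigma^2+D}\Big)-o(L).
\end{align*}

Let $N\to\infty$ and then $\lambda\to0$. By Eq.~\eqref{swap}, and since the rounding of $m$ is negligible,
\[
\E^*\|\Theta(x-m)\|^2\ge L\,\frac{\sigma^2D}{\sigma^2+D}-o(L).
\]
Finally, $\E^*\|e\|^2=\E^*\|v\|^2-\E^*\|\Theta(x-m)\|^2$, and $\E^*\|v\|^2=\sigma^2L+O(\sqrt L)$. This proves Eq.~\eqref{row2}. \hfill\IEEEQED

\section{Proof of Proposition \ref{ex}}

\emph{Part 1.} Take $\gamma=4/R^2=31/750$, so that the scalar observation is $2A\beta+g$. Revealing $A$ can only lower the error. With $p=1/40$ and $a=2A$, the posterior mean of $\beta$ has conditional second moment
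\[
\E_g\frac{p^2e^{-a^2}\sinh^2(ag)}{1-p+pe^{-a^2/2}\cosh(ag)}\le\frac{p^2}{1-p}\sinh(a^2).
\]
Also,
\[
\E[A^2\sinh(4A^2)]\le\frac54\sum_{j\text{ odd}}\frac{4^j}{j!\,(2j+3)}<3.6 .
\]
Hence $1-\mmse(\gamma)\le3.6\,R^2p^2/(1-p)=270/1209<0.224$. It follows that $\gamma\mmse(\gamma)>0.032\ge\alpha$. So $\gamma_*\le\gamma$ and $D_*>0.776$.

\emph{Part 2.} Stable recovery above the sparsity ratio is known \cite{WV}. We give the short covering argument in order to count bits. Fix $p'\in(1/40,\alpha)$ and let $\sigma\le1$. The constants $C$ below do not depend on $\sigma$.

Let $\mathcal C$ be the set of vectors with entries in $\sigma\mathbb Z\cap[-R,R]$, at most $p'N$ of them nonzero. Then $|\mathcal C|\le2^N(3R/\sigma)^{p'N}$. The nodes round the entries of $\sqrt N\Theta$ and $y$ to the nearest points of $\sigma\mathbb Z$ and announce them in signed unary code, aborting after $CN^2/\sigma$ bits. The output minimizes the rounded residual over $\mathcal C$.

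With probability tending to one, there is no abort and $x$ lies within $\sigma\sqrt N$ of $\mathcal C$. The rounding error of $\Theta$ has i.i.d.\ symmetric entries bounded by $\sigma/\sqrt N$, so its norm is at most $C\sigma$ with probability tending to one \cite{Ver}. Likewise $\|\Theta\|\le C$ and $\|v\|\le C\sigma\sqrt N$. On these events the triangle inequality gives $\|\Theta(\hat x-x)\|\le C\sigma\sqrt N$.

Given $x$, a fixed $x'\in\mathcal C$ with $\|x'-x\|^2>\varepsilon N$ satisfies this inequality with probability at most $(C\sigma/\sqrt\varepsilon)^M$, by the bound on the Gaussian density. Since $\alpha>p'$, the union bound over $\mathcal C$ tends to zero when $\sigma$ is small enough. \hfill\IEEEQED

\end{document}
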